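\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theorembodyfont{\rm}
\newtheorem{example}[theorem]{Example}
\newcommand{\ebox}{\mbox{}\nobreak\hfill$\Box$}
\newenvironment{proof}[1][]{\par\noindent\textbf{PROOF#1.} }{\ebox\par\medskip}

\newcommand{\naf}{\mathord{\sim}}
\newcommand{\IF}{\leftarrow}
\newcommand{\END}{;\quad}
\newcommand{\hb}[1]{\mathrm{Hb}(#1)}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\Hon}{\mathrm{Hon}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\true}{\mathbf{t}}
\newcommand{\false}{\mathbf{f}}
\newcommand{\unk}{\mathbf{u}}
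\newcommand{\crit}[2]{#1\langle#2\rangle}

\begin{document}

\title{Unfolding Partiality without Doubling the Treewidth,\\
and with Fewer Atoms for Short Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Janhunen, Niemel\"a, Seipel, Simons and You showed that a linear
translation puts the partial stable models of a disjunctive program in
one-to-one correspondence with the total stable models of another
program. Their translation doubles the numbers of atoms and of
disjunctive rules, and it can raise the primal treewidth from $k$ to
$2k+1$. We study how much of this doubling is needed for finite ground
programs.
First, given a tree decomposition of width $k$, we obtain the same
correspondence in linear size and treewidth $k+O(1)$, with one
additional disjunctive rule. For disjunctive programs this treewidth is
optimal up to the additive constant. With no additional disjunctive
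rule, so that normal programs stay normal, we reach treewidth
$k+O(k/\log k)$, again in linear size. These two translations are not
modular.
Second, we consider modular translations, which work rule by rule over
a fixed vocabulary with a fixed decoding. For programs with $n$ atoms
and rules of length $O(\log n)$, we show that $(\log_23+\varepsilon)n$
atoms suffice in polynomial size, and in linear size if the rule length
is bounded. The constant $\log_23$ is optimal. If rules of length
$\omega(\log n)$ are allowed, every modular translation of polynomial
size needs $(2-o(1))n$ atoms.
\end{abstract}

\section{INTRODUCTION}

Answer set solvers compute the total stable models of a logic
program~\cite{GL91}. Partial stable models~\cite{Prz91} may also leave
atoms undefined, and so give a meaning to many programs that have no
total stable model. The standard way to compute them is to translate
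partiality away. Janhunen et al.~\cite{JNSSY} proved that the partial
stable models of a disjunctive program $P$ correspond one-to-one to the
stable models of a program $\Tr(P)$, which has two copies of every atom
and every rule of $P$. They proposed to judge such translations by
efficiency, modularity and the preservation of structure.

A factor of two is harmless in the size of a program, but $\Tr$ also
doubles two quantities that occur in the exponents of running times.
One is the number of atoms, which governs worst-case bounds for
search~\cite{LT04}. The other is treewidth, on which dynamic programming
for disjunctive programs depends doubly
exponentially~\cite{JPW09,FHMW17}. This paper asks whether these losses
are necessary.

For treewidth they are not. Let $P$ be a finite ground program with $d$
proper disjunctive rules, given with a tree decomposition of width
$k\ge2$. The following translations all have linear size and give the
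same one-to-one correspondence.
\begin{center}
\begin{tabular}{lcc}\hline
Translation & Treewidth at most & Proper disjunctive rules\\ \hline
$\Tr$ \cite{JNSSY} & $2k+1$ & $2d$\\
Theorem~\ref{th:additive} & $k+31$ & $d+1$\\
Theorem~\ref{th:normal} & $k+O(k/\log k)$ & $d$\\ \hline
\end{tabular}
\end{center}
Unlike $\Tr$, the new translations depend on the decomposition and are
not modular. The last one maps normal programs to normal programs. We
also prove, without complexity assumptions, that some disjunctive
programs require treewidth $k-O(1)$ in translations of any size
(Theorem~\ref{th:twlower}).

For the number of atoms we retain modularity, in the sense of a
rule-by-rule translation over a fixed vocabulary with a fixed decoding.
Here the answer depends on the length of the rules. If it is bounded,
the $2n$ atoms of $\Tr$ can be reduced to $(\log_23+\varepsilon)n$, where
$\log_23\approx1.585$, by a translation that is still linear, modular
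and one-to-one, and that keeps normal programs normal. No smaller
constant is possible. The size remains polynomial up to rule length
$O(\log n)$. At rule length $\omega(\log n)$, modular translations of
polynomial size need $(2-o(1))n$ atoms, so that $\Tr$ is asymptotically
optimal there (Corollary~\ref{co:threshold}).

Section~\ref{se:def} fixes the notation. Section~\ref{se:tw} treats
treewidth, Section~\ref{se:atoms} treats the number of atoms, and
Section~\ref{se:concl} lists the questions that remain.

We close with a comment on earlier work. As recorded in~\cite{JNSSY},
the translation $\Tr$ goes back to Schlipf~\cite{Sch95} for normal
programs, and its disjunctive version also appears in~\cite{SMR97}.
Cabalar et al.~\cite{COPV07} extended it to partial equilibrium logic,
still with two copies of each atom. We know of no earlier translation
of disjunctive programs that avoids either doubling. Our constructions
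start from the characterization of partial stable models by Eiter,
Leone and Sacc\`a~\cite{ELS97}. Those in Section~\ref{se:tw} use the
saturation technique of Eiter and Gottlob~\cite{EG95} and are guided by
a decomposition, as in~\cite{Hec22}. The idea that a normal program can
carry $k$ bits in the derivation order of $O(k/\log k)$ atoms is due to
Hecher~\cite{Hec23}. His reduction from propositional satisfiability
enumerates the orders and has size exponential in $k$. We obtain linear
size from the unique path property of butterfly networks~\cite{Lei92}.

\section{DEFINITIONS AND NOTATIONS}
\label{se:def}

A \emph{program} $P$ is a finite set of rules $A\IF B,\naf C$, where
$A\neq\emptyset$, $B$ and $C$ are finite sets of atoms. The head $A$ is
a disjunction and the body is a conjunction. A rule is \emph{normal} if
$|A|=1$ and \emph{proper disjunctive} otherwise. Its \emph{length} is
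$|A|+|B|+|C|$, and the \emph{size} $\|P\|$ is the sum of the lengths.
The set of atoms of $P$ is $\hb{P}$.

\subsection{TOTAL AND PARTIAL STABLE MODELS}

For a set $Y$ of atoms let
\[
P^Y=\{A\IF B\mid A\IF B,\naf C\in P,\ C\cap Y=\emptyset\}.
\]
A set $N$ is a \emph{stable model} of $P$ if it is a minimal model of
$P^N$. A \emph{constraint} $\IF B,\naf C$ abbreviates the normal rule
$f\IF B,\naf C,\naf f$, where the atom $f$ is reserved for this purpose.
It removes exactly the stable models that satisfy its body.

We write a \emph{partial interpretation} as $M=(T,U)$ with
$T\subseteq U\subseteq\hb{P}$. The atoms in $T$ have value $\true$, those
in $U\setminus T$ have value $\unk$, and the others have value $\false$.
Thus $U$ is the set of potentially true atoms. Negation exchanges
$\true$ and $\false$ and fixes $\unk$. Conjunction and disjunction are
minimum and maximum for $\false<\unk<\true$. A rule is satisfied if the
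value of its head is at least that of its body. Let $P_M$ result from
$P$ by replacing each negative literal with its value in $M$. Then $M$
is a \emph{partial stable model} of $P$ if it is minimal, under
componentwise inclusion, among the partial interpretations satisfying
$P_M$. A set $N$ is a stable model exactly when $(N,N)$ is a partial
stable model.

Take a new atom $a^\bullet$ for every atom $a$. Such marks are applied
to sets elementwise. The program $\Tr(P)$ has the rules
\[
A\IF B,\naf C^\bullet\END A^\bullet\IF B^\bullet,\naf C\END a^\bullet\IF a
\]
for all $A\IF B,\naf C\in P$ and $a\in\hb{P}$.

\begin{definition}
A program $Q$ \emph{unfolds} $P$ if
$N\mapsto N\cap(\hb{P}\cup\hb{P}^\bullet)$ is a bijection from the stable
models of $Q$ onto the sets $T\cup U^\bullet$ such that $(T,U)$ is a
partial stable model of $P$.
\end{definition}

\begin{theorem}[\cite{JNSSY}]
The program $\Tr(P)$ unfolds $P$.
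\end{theorem}

Any program that unfolds $P$ can therefore replace $\Tr(P)$ in query
answering, counting and enumeration. We shall use the following form of
the characterization in~\cite{ELS97}. It shows that a failure of
minimality is witnessed by one set of atoms rather than two.

\begin{lemma}
\label{le:char}
A partial interpretation $M=(T,U)$ is a partial stable model of $P$ if
and only if
\begin{description}
\item[\textnormal{S1:}] $T\models P^U$ and $U\models P^T$,
\item[\textnormal{S2:}] no $X\subsetneq T$ is a model of $P^U$, and
\item[\textnormal{S3:}] no $X$ with $T\subseteq X\subsetneq U$ is a model
of $P^T$.
\end{description}
Moreover, S1 holds if and only if $M$ satisfies $P$.
\end{lemma}

\begin{proof}
Comparing heads and bodies at the thresholds $\true$ and $\unk$ shows
that $(X,Y)$ satisfies $P_M$ if and only if $X\models P^U$ and
$Y\models P^T$. So S1 says that $M$ satisfies $P_M$, or equivalently $P$.
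Assume S1. A set $X$ violating S2 or S3 gives the smaller model $(X,U)$
or $(T,X)$, respectively. Conversely, let $(X,Y)$ be a smaller model. If
$X\neq T$, then $X$ violates S2. Otherwise $Y$ violates S3.
\end{proof}

\subsection{TREEWIDTH}

A \emph{tree decomposition} of $P$ is a tree with a \emph{bag}
$\beta(\nu)\subseteq\hb{P}$ at every node $\nu$. The atoms of each rule
must lie in a common bag, and the nodes whose bags contain a given atom
must be connected. The \emph{width} is the largest bag size minus one.
The (primal) \emph{treewidth} of $P$ is the least width of a tree
decomposition.

\begin{example}
Replacing each bag $\beta$ by $\beta\cup\beta^\bullet$ shows that $\Tr$
takes treewidth $k$ to at most $2k+1$. This bound is attained. Let $P$
have all rules $a\IF b$ and $a\IF\naf b$ over $k+1$ atoms. Any two of the
$2k+2$ atoms of $\Tr(P)$ share a rule, so some bag contains all of them.
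\ebox
\end{example}

The \emph{items} of $P$ are its atoms and its rules. A \emph{layout} is a
rooted tree decomposition with $O(\|P\|)$ nodes and at most two children
per node, in which each item has a \emph{home} node whose bag contains
its atoms, and distinct items have distinct homes. Any decomposition
yields a layout of the same width in polynomial time. First contract
edges between nested bags, which leaves at most $|\hb{P}|$ nodes. Then
attach a leaf for each item, and split nodes of high degree by
duplicating their bags.

\section{UNFOLDING WITH SMALL TREEWIDTH}
\label{se:tw}

In this section $P$ is a nonempty program with $d$ proper disjunctive
rules, given with a tree decomposition of width $k$. We fix a layout of
this width. Our aim is to prove the following two theorems.

\begin{theorem}
\label{th:additive}
From $P$ and its decomposition one can compute in polynomial time a
program that unfolds $P$ and has size $O(\|P\|)$, treewidth at most
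$k+31$, and $d+1$ proper disjunctive rules.
\end{theorem}

\begin{theorem}
\label{th:normal}
Let $k\ge2$. From $P$ and its decomposition one can compute in
polynomial time a program that unfolds $P$ and has size $O(\|P\|)$,
treewidth at most $k+O(k/\log k)$, and $d$ proper disjunctive rules.
\end{theorem}

To see the effect, recall that the algorithm of
\cite[Theorem~2]{FHMW17} decides the existence of a stable model at
width $k$ in time $O(2^{2^{k+2}})$ times a polynomial. Applied to
partial stable models through $\Tr$, this factor becomes $2^{O(4^k)}$.
Through Theorem~\ref{th:additive} it remains $2^{O(2^k)}$.

Both translations guess a partial interpretation together with a few
claims about each rule. Assuming that the claims are correct, they test
minimality with one copy of $P$. They differ in how the claims are
verified.

\subsection{GUESSES AND TESTS}

Let $G$ and $W$ be disjoint sets of \emph{guess atoms} and \emph{work
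atoms}. A \emph{test} is a program $R$ over $G\cup W$ whose heads lie in
$W$ and in which only guess atoms are negated. A \emph{guess} is a set
$\gamma\subseteq G$, and a \emph{$\gamma$-model} is a classical model $I$
with $I\cap G=\gamma$. The guess \emph{forces} an atom in $R$ if every
$\gamma$-model of $R$ contains that atom.

Let $s\in W$ and let $K$ be a set of constraints over $G$. The program
$\Sat(R,K)$ consists of $R$, $K$ and the rules
\[
x\IF\naf\hat x\END \hat x\IF\naf x\END y\IF s\END \IF\naf s
\]
for $x\in G$ and $y\in W$, where the atoms $\hat x$ are new. The next
lemma is the saturation argument of~\cite{EG95}.

\begin{lemma}
\label{le:sat}
The map $N\mapsto N\cap G$ is a bijection from the stable models of
$\Sat(R,K)$ onto the guesses that satisfy $K$ and force $s$ in $R$.
\end{lemma}

\begin{proof}
A stable model contains $s$ and hence $W$. It omits $f$ and contains
exactly one of $x$ and $\hat x$ for each $x\in G$. So it has the form
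$N_\gamma=\gamma\cup\{\hat x\mid x\in G\setminus\gamma\}\cup W$, where
$\gamma$ satisfies $K$. For every such $\gamma$, the set $N_\gamma$ is a
model of the program, and the reduct has the atoms of
$N_\gamma\setminus W$ as facts. The models of the reduct that are
properly contained in $N_\gamma$ are therefore exactly the
$\gamma$-models of $R$ without $s$, extended by the atoms $\hat x$ with
$x\notin\gamma$.
\end{proof}

Our tests contain a few long rules $y\IF S$. We assign each atom of $S$
to a node of the layout, and let $S_\nu$ be the set assigned to $\nu$. To
\emph{distribute} the rule is to replace it by
\[
y_\nu\IF S_\nu,\{y_\mu\mid\mu\text{ is a child of }\nu\}
\quad\text{for all }\nu,\qquad y\IF y_{\mathrm{root}},
\]
with new work atoms $y_\nu$. The models of these rules restrict exactly
to the models of $y\IF S$. So distribution does not change which of the
old atoms a guess forces.

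\subsection{TESTING MINIMALITY WITH ONE COPY}

Let $J=\{1,2,-1,-2\}$. For $a\in\hb{P}$ we take $a$ and $a^\bullet$ as
guess atoms, and we name four literals:
\[
a_1=a,\qquad a_2=a^\bullet,\qquad a_{-1}=\naf a,\qquad
a_{-2}=\naf a^\bullet .
\]
A guess $\gamma$ determines the sets $Z_j=\{a\mid\gamma\models a_j\}$. We
put $T=Z_1$ and $U=Z_2$. Each rule $r=A\IF B,\naf C$ of $P$ receives six
distinct new guess atoms, its \emph{claims}
\[
[A,-1]_r,\quad[B,1]_r,\quad[C,-2]_r,\quad[A,-2]_r,\quad[B,2]_r,\quad[C,-1]_r .
\]
A guess is \emph{honest} if it contains exactly those claims $[D,j]_r$
for which $D\subseteq Z_j$. Let $K$ consist of all constraints
\begin{gather*}
\IF a,\naf a^\bullet\END\IF[A,-1]_r,[B,1]_r,[C,-2]_r;\\
\IF[A,-2]_r,[B,2]_r,[C,-1]_r .
\end{gather*}
An honest guess is determined by $(T,U)$. It satisfies $K$ if and only
if $T\subseteq U$ and S1 holds.

The test $\Core$ has the work atoms $a^\circ,a',a'',e_r,g,h$. For all
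atoms $a$ and rules $r$ of $P$ it contains
\begin{gather}
A^\circ\IF B^\circ,e_r\END e_r\IF[C,-2]_r\END e_r\IF[C,-1]_r,g;
\label{eq:c1}\\
a'\IF a^\circ\END a'\IF\naf a\END g\IF a^\circ,\naf a\END a^\circ\IF a,g;
\label{eq:c2}\\
a''\IF a^\circ\END a''\IF\naf a^\bullet\END h\IF a^\circ,\naf a^\bullet;
\label{eq:c3}\\
g\IF\hb{P}'\END h\IF\hb{P}''.
\label{eq:c4}
\end{gather}
The atoms $a^\circ$ first derive $T$. Then $g$ enables more rules, and the
same atoms go on to derive $U$.

\begin{lemma}
\label{le:core}
An honest guess satisfies $K$ and forces $h$ in $\Core$ if and only if
$(T,U)$ is a partial stable model of $P$.
\end{lemma}

\begin{proof}
Let $\gamma$ be honest with $T\subseteq U$. By Lemma~\ref{le:char} it
suffices to show that $\gamma$ forces $h$ exactly when S2 and S3 hold.

Let $I$ be a $\gamma$-model without $h$, and let
$X=\{a\mid a^\circ\in I\}$. By (\ref{eq:c3}) and (\ref{eq:c4}),
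$X\subsetneq U$. If $g\notin I$, then (\ref{eq:c2}) and (\ref{eq:c4}) give
$X\subsetneq T$, and (\ref{eq:c1}) gives $X\models P^U$. So S2 fails. If
$g\in I$, then (\ref{eq:c2}) gives $T\subseteq X$, and (\ref{eq:c1}) gives
$X\models P^T$. So S3 fails.

Conversely, let $X$ violate S2 or S3, and form the set
\[
\gamma\cup X^\circ\cup\{a'\mid a\notin T\setminus X\}
\cup\{a''\mid a\notin U\setminus X\}.
\]
In the first case add $e_r$ for all rules with $C\cap U=\emptyset$. In
the second case add $g$, and $e_r$ for all rules with
$C\cap T=\emptyset$. The result satisfies (\ref{eq:c1})--(\ref{eq:c4})
and omits $h$.
\end{proof}

\subsection{AN ADDITIVE CONSTANT}

To verify the claims we use the atoms $a^\circ$ once more. A disjunctive
fact selects one of five modes. In mode $0$ these atoms test minimality,
and in mode $j\in J$ they carry the set $Z_j$ to the claims.

The test $R_1$ contains the rules of $\Core$, each with $m_0$ added to
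its body, and the rules
\begin{equation}
m_0\lor m_1\lor m_2\lor m_{-1}\lor m_{-2}\IF{}\END s\IF h\END
s\IF\{q^\circ\mid q\text{ is a claim}\}.
\label{eq:modes}
\end{equation}
It also contains
\begin{equation}
a^\circ\IF m_j,a_j\qquad(a\in\hb{P},\ j\in J)
\label{eq:send}
\end{equation}
and, for every claim $q=[D,j]_r$, the rules
\begin{equation}
\begin{gathered}
q^\circ\IF m_j,\naf q\END q^\circ\IF m_j,D^\circ\END q^\circ\IF m_{-j},q;\\
q^\circ\IF m_{-j},a^\circ\ \ (a\in D)\END
q^\circ\IF m_i\ \ (i\in J\setminus\{j,-j\}).
\end{gathered}
\label{eq:check}
\end{equation}
Here the $m_j$ and $q^\circ$ are new work atoms.

\begin{lemma}
\label{le:modes}
A guess forces $s$ in $R_1$ if and only if it is honest and forces $h$ in
$\Core$.
\end{lemma}

\begin{proof}
For $i\in J$ let $I_i$ be the least $\gamma$-model of (\ref{eq:send}) and
(\ref{eq:check}) that contains $m_i$. It contains $a^\circ$ exactly when
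$a\in Z_i$. For $q=[D,j]_r$, it omits $q^\circ$ in exactly two cases:
\[
i=j,\ q\in\gamma,\ D\not\subseteq Z_j\qquad\text{or}\qquad
i=-j,\ q\notin\gamma,\ D\subseteq Z_j .
\]
Hence $\gamma$ is honest if and only if every $I_i$ contains every
$q^\circ$. If $\gamma$ is not honest, some $I_i$ is thus a $\gamma$-model
of $R_1$ without $s$. If $\Core$ has a $\gamma$-model without $h$, then
adding $m_0$ to it also gives a $\gamma$-model of $R_1$ without $s$.

Now let $\gamma$ be honest and force $h$, and let $I$ be a $\gamma$-model
of $R_1$. Either $m_0\in I$, so that $I$ satisfies $\Core$ and contains
$h$, or $I\supseteq I_i$ for some $i\in J$. In both cases $s\in I$ by
(\ref{eq:modes}).
\end{proof}

\begin{proof}[ OF THEOREM~\ref{th:additive}]
Distribute the two rules that come from (\ref{eq:c4}) and the last rule
of (\ref{eq:modes}). In doing so, assign $m_0$ to the root and every other
body atom to the home of its item. Let $Q=\Sat(R_1,K)$ for the resulting
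test. By Lemmas~\ref{le:sat}--\ref{le:modes}, $Q$ unfolds $P$. It has size
$O(\|P\|)$. Its proper disjunctive rules are the $d$ rules from
(\ref{eq:c1}) and the fact in (\ref{eq:modes}).

To decompose $Q$, replace the bag at each node $\nu$ by
$\beta(\nu)^\circ$ together with
\begin{itemize}
\item the nine atoms $f,s,g,h,m_0,m_1,m_2,m_{-1},m_{-2}$;
\item the at most nine atoms created by distribution for $\nu$ and its
children;
\item $a,a^\bullet,a',a''$ if $\nu$ is the home of an atom $a$, and the
thirteen atoms $e_r,q,q^\circ$, for the claims $q$ of $r$, if $\nu$ is
the home of a rule $r$.
\end{itemize}
For each guess atom $x$, attach a leaf with bag $\{x,\hat x\}$ to a bag
containing $x$. Every rule now lies in a bag, every atom occupies a
connected set of nodes, and no bag has more than $k+32$ atoms.
\end{proof}

\subsection{AVOIDING THE NEW DISJUNCTION}

Honesty can also be enforced by the set $\Hon$ of constraints
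\[
\IF\naf q,\{a_j\mid a\in D\}\qquad\text{and}\qquad
\IF q,a_{-j}\quad(a\in D)
\]
for all claims $q=[D,j]_r$. Used directly, they would bring the atoms $a$
and $a^\bullet$ back into the bags. We shall impose them on local copies
of the guess atoms, and compare the copies through few work atoms.

Let $x=(x_1,\dots,x_\ell)$ and $y=(y_1,\dots,y_\ell)$ be lists of guess
atoms, and let $w\ge2$ be a power of two with $\ell\le\frac w2\log_2w$.
View $\{0,\dots,w-1\}$ as a hypercube, and list its $\frac w2\log_2w$
edges one direction after another. Let $\sigma_i$ be the transposition
of the ends of the $i$th edge. Take work atoms $p_{i,u}$ and $p'_{i,u}$
for $0\le i\le\ell$ and $0\le u<w$. Whenever $\sigma_i(u)=u$, we identify
$p_{i,u}$ with $p_{i-1,u}$, and $p'_{i,u}$ with $p'_{i-1,u}$.

The \emph{tie} of $x$ and $y$ is the following test. For $1\le i\le\ell$
and the two points $u$ moved by $\sigma_i$, it has the rules
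\begin{align}
p_{i,u}&\IF p_{i-1,u},\naf x_i; & p_{i,\sigma_i(u)}&\IF p_{i-1,u},x_i;
\label{eq:net1}\\
p'_{i-1,u}&\IF p'_{i,u},\naf y_i; & p'_{i-1,\sigma_i(u)}&\IF p'_{i,u},y_i.
\label{eq:net2}
\end{align}
For $0\le u<w$ it also has
\begin{equation}
p'_{\ell,u}\IF p_{\ell,u}\END p_{0,0}\IF{}\END
p_{0,u+1}\IF p_{0,u},p'_{0,u},
\label{eq:link}
\end{equation}
where $p_{0,w}$ is one more work atom, the \emph{output}. The size of the
tie is $O(\ell+w)$.

\begin{lemma}
\label{le:tie}
A guess forces the output if and only if it gives $x_i$ and $y_i$ the
same value for every $i$.
\end{lemma}

\begin{proof}
Let $\phi_x$ be the permutation obtained by applying, in order, those
$\sigma_i$ with $x_i\in\gamma$. Define $\phi_y$ likewise. Each coordinate
of a point can change only while the edges in that direction are
processed, and then at most once. So $u$ and $\phi_x(u)$ determine the
edges that $u$ traverses. An edge is traversed by some point exactly
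when its transposition is applied. Hence $\phi_x$ determines the values
of all $x_i$, and the two lists agree if and only if
$\rho=\phi_y^{-1}\phi_x$ is the identity.

For a fixed guess, the rules (\ref{eq:net1}), (\ref{eq:net2}) and
$p'_{\ell,u}\IF p_{\ell,u}$ form $w$ disjoint chains of implications.
Chain $u$ leads from $p_{0,u}$ to $p'_{0,\rho(u)}$. If $\rho$ is the
identity, (\ref{eq:link}) derives $p_{0,0},\dots,p_{0,w}$ in turn.
Otherwise let $u$ be the least point moved by $\rho$. Then
$\rho^{-1}(u)>u$, so the chains $0,\dots,u$ omit $p'_{0,u}$. Their union
with $\gamma$ is a $\gamma$-model without the output.
\end{proof}

We call (\ref{eq:net1}) and (\ref{eq:net2}) the two \emph{networks} of
the tie. The at most $4w+1$ atoms in (\ref{eq:link}) form its
\emph{interface}.

A network can be \emph{threaded} along a walk $\nu_1,\dots,\nu_z$ in a
tree decomposition. We describe this for (\ref{eq:net1}); the other
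network is treated in the same way. Put $L_i=\{p_{i,u}\mid0\le u<w\}$.
Suppose that $0=i_0\le\dots\le i_z=\ell$, and that the bag $\beta_c$ of
$\nu_c$ contains $x_i$ whenever $i_{c-1}<i\le i_c$. For each $c$, hang
from $\nu_c$ a path with the bags
\[
\beta_c\cup L_{i-1}\cup L_i\cup L_{i_c}\qquad(i=i_{c-1}+1,\dots,i_c),
\]
and add $L_{i_{c-1}}\cup L_{i_c}$ to the bag of $\nu_c$. This covers the
rules of the network. Each of its work atoms belongs to consecutive sets
$L_i$. If none of these is an $L_{i_c}$, the atom occupies a segment of
one hanging path. Otherwise it occupies consecutive nodes of the walk
and initial segments of paths hanging from them. So connectedness is
preserved, and each visit enlarges a bag by $O(w)$ atoms.

\medskip
\begin{proof}[ OF THEOREM~\ref{th:normal}]
\textbf{I. Pieces.}
Repeatedly cut off a lowest subtree of the layout with more than $k$
nodes. Since $k<\|P\|$, this gives $O(\|P\|/k)$ connected \emph{pieces} of
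at most $2k+1$ nodes each. The tree has maximum degree at most three. So
a piece with $e\ge4$ outgoing edges has an inner edge with at least two
of them on either side. Cutting such edges turns the piece into $e-2$
pieces. We thus still have $O(\|P\|/k)$ pieces, now with at most three
outgoing edges each.

\textbf{II. The program.}
Give \emph{sort} $1$ to the guess atoms $a$ and $[D,\pm1]_r$, and sort $2$
to $a^\bullet$ and $[D,\pm2]_r$. Each constraint in $\Hon$ uses a single
sort. For every piece $\pi$, introduce as new guess atoms the
\emph{$\pi$-copies} of $a$ and $a^\bullet$ for all $a$ in the bags of
$\pi$, and of the claims of the rules at home in $\pi$. Obtain $\Hon'$
from $\Hon$ by writing the constraints for each such rule with these
$\pi$-copies. For each sort $j$, introduce the following ties, all with
separate work atoms.
\begin{enumerate}
\item[(a)] For each piece $\pi$, list the original guess atoms of sort
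$j$ of the items at home in $\pi$, in the order in which a depth-first
traversal of $\pi$ first reaches their homes. Tie this list to the list
of its $\pi$-copies.
\item[(b)] For each edge $\nu\nu'$ between two pieces $\pi$ and $\pi'$,
tie the $\pi$-copies to the $\pi'$-copies of the atoms $a_j$ with
$a\in\beta(\nu)\cap\beta(\nu')$.
\end{enumerate}
All lists have length at most $6k+3$, so we can take $w=O(k/\log k)$. Each
piece is involved in at most eight ties.

Let $R_2$ consist of $\Core$, the ties, and a rule deriving $s$ from $h$
and all outputs. Distribute the rules (\ref{eq:c4}) as before. Distribute
the rule for $s$ too, assigning $h$ to the root and each output to a node
of a piece involved in its tie. Put $Q=\Sat(R_2,K\cup\Hon')$. There are
$O(\|P\|/k)$ ties of size $O(k)$, and every copy occurs in one of them.
So $\|Q\|=O(\|P\|)$. Only (\ref{eq:c1}) contributes proper disjunctive
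rules.

\textbf{III. Correctness.}
The test $\Core$ and the ties have pairwise disjoint work atoms, and
each is satisfied by making all its work atoms true. So a guess forces
$s$ if and only if it forces $h$ in $\Core$ and the output in every tie.
The bags containing an atom $a$ are connected and include its home. By
Lemma~\ref{le:tie}, all outputs are therefore forced exactly when every
copy has the value of its original. In that case $\Hon'$ expresses
honesty. By Lemmas~\ref{le:sat} and~\ref{le:core}, $Q$ unfolds $P$.

\textbf{IV. Width.}
Start from the decomposition in the proof of
Theorem~\ref{th:additive}, without the mode atoms and the $q^\circ$. For
each piece $\pi$ and sort $j$, attach to a node of $\pi$, by one edge, a
new copy $\pi_j$ of the tree $\pi$. The bag at the copy of $\nu$ contains
$f$, $s$, the $\pi$-copies of $a_j$ for $a\in\beta(\nu)$, and the
$\pi$-copies of the claims of sort $j$ of the rule at home in $\nu$, if
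there is one. These bags have $k+O(1)$ atoms and cover $\Hon'$. Attach
leaves $\{x,\hat x\}$ for the new guess atoms.

Thread the two networks of a tie of type (a) along the depth-first
traversals of $\pi$ and $\pi_j$, which visit each node at most three
times. For a tie of type (b), use the one-node walks at the copy of $\nu$
in $\pi_j$ and at the copy of $\nu'$ in $\pi'_j$. Finally, add the
interface of each tie to all bags of $\pi$, $\pi_1$ and $\pi_2$, for the one
or two pieces $\pi$ involved. These nodes form a connected set that
contains both walks, so connectedness is preserved. This step covers
(\ref{eq:link}) and the remaining rules that use outputs. Every bag has
grown by $O(w)$ atoms in total, so the width is $k+O(k/\log k)$.
\end{proof}

\subsection{A LOWER BOUND}

\begin{theorem}
\label{th:twlower}
There is a constant $c$ such that for every sufficiently large $k$, some
disjunctive program of treewidth $k$ is unfolded by no program of
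treewidth less than $k-c$.
\end{theorem}

The proof combines three known devices: addressing by universally
quantified bits~\cite{LM17}, the counterwitness sets of dynamic
programming~\cite{JPW09,FHMW17}, and communication lower bounds on
expanders, as used in knowledge compilation~\cite{BCMS16}.

\medskip
\begin{proof}
There is an $\alpha>0$ such that for every large even $v$, some
$3$-regular graph on $v$ vertices has at least $\alpha|X|$ edges leaving
every set $X$ of at most $v/2$ vertices~\cite{Bol88}. Take such a graph
$(V,E)$ with $v=2^{k-2}$.

\textbf{I. The program.}
Let $Z$ be a set of $k-1$ atoms, and let $e$ map the subsets of $Z$ onto
$E$. With guess atoms $V$ and work atoms $W=Z\cup\{s\}$, let $R$ have the
rules
\[
\{s\}\cup(Z\setminus Y)\IF Y,\naf x\qquad(Y\subseteq Z,\ x\in e(Y)).
\]
Put $P=\Sat(R,\emptyset)$. Each rule of $R$ has $k+1$ atoms, and the bags
$W\cup\{x\}$, $\{x,\hat x\}$ and $\{s,f\}$ give a decomposition. So $P$
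has treewidth $k$. A set $\gamma\cup Y$ satisfies $R$ exactly when
$e(Y)\subseteq\gamma$. By Lemma~\ref{le:sat}, every independent set is thus
$T\cap V$ for some partial stable model $(T,U)$ with $s\in T$.

Conversely, let $(T,U)$ be any partial stable model with $s\in T$. Then
$W\subseteq T$ by S1. If $e(Y)\subseteq T$, then
$(T\setminus W)\cup Y\subsetneq T$ is a model of $P^U$, contrary to S2.
Hence $T\cap V$ is independent.

\textbf{II. Combining stable models.}
Let $Q$ unfold $P$ and have treewidth $k'$. By the balanced separator
property of tree decompositions~\cite[Chapter~7]{Cyg15}, we can write
$\hb{Q}=H_1\cup H_2$ and $Q=Q_1\cup Q_2$ so that $Q_i$ uses only $H_i$, the
set $S=H_1\cap H_2$ has at most $k'+1$ atoms, and each $H_i\setminus S$
contains at most $2v/3$ vertices. For a stable model $N$ of $Q$ put
\[
\sig(N)=\{X\cap S\mid X\subseteq N\cap H_1,\ X\models Q_1^N\}.
\]
We claim that if stable models $N$ and $N'$ satisfy $\sig(N)=\sig(N')$,
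then $L=(N\cap H_1)\cup(N'\cap H_2)$ is stable.

The largest member of $\sig(N)$ is $N\cap S$, so $N$ and $N'$ agree on
$S$. Thus $L$ is a model of $Q^L=Q_1^N\cup Q_2^{N'}$. Let $X\subseteq L$ be
a model of $Q^L$. As $X\cap S\in\sig(N')$, some model
$X_1\subseteq N'\cap H_1$ of $Q_1^{N'}$ agrees with $X$ on $S$. Then
$X_1\cup(X\cap H_2)\subseteq N'$ is a model of $Q^{N'}$, so it equals $N'$.
Hence $X\cap H_2=N'\cap H_2$, and in particular $X\cap S=N\cap S$. Now
$(X\cap H_1)\cup(N\cap H_2)\subseteq N$ is a model of $Q^N$, so it equals
$N$. It follows that $X=L$, which proves the claim.

\textbf{III. Counting.}
Partition $V$ into $V_1\subseteq H_1$ and $V_2\subseteq H_2$, each of size
at least $v/3$. At least $\alpha v/3$ edges join $V_1$ to $V_2$. A greedy
choice among them gives an induced matching with $\mu\ge\alpha v/39$
edges, since each chosen edge excludes at most twelve others. Picking
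one end of each matching edge gives $2^\mu$ independent sets. By
part~I, each is $N\cap V$ for a stable model $N$ of $Q$ containing $s$.

For any two of these models, one of the two ways of combining them as in
part~II gives a set that contains $s$ and both ends of an edge. By
part~I this set is not stable. So the $2^\mu$ models have distinct values
of $\sig$. There are at most $2^{2^{k'+1}}$ such values, and hence
$2^{k'+1}\ge\alpha2^{k-2}/39$.
\end{proof}

\section{UNFOLDING WITH FEWER ATOMS}
\label{se:atoms}

We now fix a set $H$ of $n$ atoms and take all partial interpretations
over $H$. To use fewer than $2n$ atoms, we must let a translation choose
its own representation of partial interpretations.

\begin{definition}
\label{de:modular}
Let $\mathcal R$ be a set of rules over $H$. A \emph{modular translation
of $\mathcal R$ with $m$ atoms} consists of programs $\tau_0$ and
$\tau(r)$, $r\in\mathcal R$, over one common set of $m$ atoms, and a map
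$\dec$ from sets of these atoms to partial interpretations. For every
$P\subseteq\mathcal R$, the map $\dec$ must take the stable models of
\[
\tau(P)=\tau_0\cup\bigcup_{r\in P}\tau(r)
\]
onto the partial stable models of $P$. The translation is
\emph{one-to-one} if it always does so bijectively.
\end{definition}

Thus $\Tr$ is a one-to-one modular translation with $2n$ atoms.

\subsection{TRANSLATION}

\begin{theorem}
\label{th:block}
For $1\le b\le n$ there is a one-to-one modular translation of all rules
over $H$ with
\[
n\log_23+O\bigl(n\log(b+1)/b\bigr)
\]
atoms, in which $\|\tau_0\|\le2^{O(b)}n$ and a rule of length $\ell$ becomes
at most $3^{b\ell}$ rules of length $O(b\ell)$. Normal programs are
translated into normal programs.
\end{theorem}

We pack truth values into blocks, as is usual for storing ternary data.
The difficulty is that the atoms which store a block must also carry out
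the minimality test. The first lemma below shows that this test needs
one atom for each member of $U$. The second provides codewords with
enough atoms for this purpose.

Call a rule $r=A\IF B,\naf C$ \emph{critical} for $M$ if its head and its
body have the same value $v\neq\false$. In that case let $\crit rM$ be the
rule $A_v\IF B_v$, where $A_v$ and $B_v$ consist of the atoms of $A$ and
$B$ with value $v$. Let $\crit PM$ consist of the rules $\crit rM$ for
the critical rules $r\in P$.

\begin{lemma}
\label{le:critical}
Let $M=(T,U)$ satisfy $P$. Then $M$ is a partial stable model of $P$ if
and only if $U$ is a minimal model of $\crit PM$.
\end{lemma}

\begin{proof}
Split $\crit PM$ into $P_\true$ and $P_\unk$ according to $v$. These
programs use only the atoms of $T$ and of $U\setminus T$, respectively,
and are satisfied by these sets.

Let $X\subseteq T$. A rule of $P^U$ can fail in $X$ only if
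$B\subseteq T$, that is, only if it comes from a critical rule of value
$\true$. For such a rule, $B=B_\true$ and $A\cap X=A_\true\cap X$. Hence
$X\models P^U$ if and only if $X\models P_\true$.

Let $T\subseteq X\subseteq U$. A rule of $P^T$ can fail in $X$ only if
$B\subseteq U$ and $A\cap T=\emptyset$, that is, only if it comes from a
critical rule of value $\unk$. Such a rule fails exactly when
$B_\unk\subseteq X$ and $A_\unk\cap X=\emptyset$. Hence $X\models P^T$ if
and only if $X\setminus T\models P_\unk$.

So S2 and S3 say that $T$ and $U\setminus T$ are minimal models of
$P_\true$ and $P_\unk$. As these programs share no atoms, the claim
follows from Lemma~\ref{le:char}.
\end{proof}

\begin{lemma}
\label{le:code}
The partial interpretations $x=(T_x,U_x)$ of $b$ atoms can be assigned
pairwise incomparable subsets $c(x)$ of a set of
$b\log_23+O(\log(b+1))$ atoms so that $|c(x)|\ge|U_x|$.
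\end{lemma}

\begin{proof}
Let $\kappa$ be the least even number with
$\binom{\kappa}{\kappa/2}\ge3^b$. Then
$3b/2\le\kappa\le b\log_23+O(\log(b+1))$. There are
$n_u=\binom bu2^u\le\binom{\kappa}{\kappa/2}$ interpretations with
$|U_x|=u$. For $\kappa/2\le u<b$ we have $\kappa+u\ge2b$, and so
\[
\frac{n_{u+1}}{n_u}=\frac{2(b-u)}{u+1}\le\frac{\kappa-u}{u+1}
=\binom{\kappa}{u+1}\Big/\binom{\kappa}{u}.
\]
By induction, $n_u\le\binom{\kappa}{u}$ for $\kappa/2\le u\le b$. For each
$u$ we can therefore give the interpretations with $|U_x|=u$ distinct
sets of exactly $\max(u,\kappa/2)$ out of $\kappa$ atoms. To make codewords
for different $u$ incomparable, reserve two further atoms for each of
$\lceil\log_2(b+1)\rceil$ binary digits. Include in $c(x)$ the one that
shows the corresponding digit of $u$.
\end{proof}

\begin{proof}[ OF THEOREM~\ref{th:block}]
Partition $H$ into $\lceil n/b\rceil$ blocks of at most $b$ atoms, and
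encode each block by Lemma~\ref{le:code} on its own set $\Omega$ of atoms.
Together with $f$, this gives the stated number of atoms. For each
interpretation $x$ of a block, fix an injection $\rho_x\colon U_x\to c(x)$
and let $\mathrm{is}(x)$ be the set of literals
$\naf(\Omega\setminus c(x))$. For an interpretation $x$ of several blocks,
define $c(x)$, $\rho_x$ and $\mathrm{is}(x)$ by taking unions.

For each block, $\tau_0$ contains the constraint
$\IF Y,\naf(\Omega\setminus Y)$ for every $Y\subseteq\Omega$ that is not a
codeword. For each interpretation $x$ of the block it also contains
\[
z\IF\mathrm{is}(x)\qquad(z\in c(x)\setminus\rho_x(U_x)).
\]
For a rule $r=A\IF B,\naf C$ and each interpretation $x$ of the blocks
that $r$ meets, $\tau(r)$ contains
\[
\begin{array}{ll}
\IF\mathrm{is}(x)&\text{if $x$ does not satisfy $r$},\\[2pt]
\rho_x(A_v)\IF\rho_x(B_v),\mathrm{is}(x)\quad
&\text{if $r$ is critical for $x$ with value $v$}.
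\end{array}
\]
The size bounds and the preservation of normality are immediate.

By the constraints in $\tau_0$, every stable model of $\tau(P)$ is $c(M)$
for a unique $M=(T,U)$. Put $\dec(c(M))=M$. Since codewords are
incomparable, $c(M)$ satisfies $\mathrm{is}(x)$ exactly when $x$ is a
restriction of $M$. So $c(M)$ satisfies all constraints if and only if $M$
satisfies $P$. The reduct of the other rules consists of the facts
$c(M)\setminus\rho_M(U)$ and the program $\crit PM$, renamed by the
injection $\rho_M$. Thus $c(M)$ is a minimal model of this reduct if and
only if $U$ is a minimal model of $\crit PM$. Lemma~\ref{le:critical}
completes the proof.
\end{proof}

For fixed $\varepsilon>0$ and large $n$, a constant $b$ gives at most
$(\log_23+\varepsilon)n$ atoms. The size is then linear for bounded rule
length. Long rules can first be split with new atoms, although the
result is no longer modular in the sense of
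Definition~\ref{de:modular}.

\begin{corollary}
Fix $\varepsilon>0$. The partial stable models of any program $P$ with $n$
atoms correspond one-to-one to the stable models of a program of size
$O(\|P\|)$ with at most $n\log_23+\varepsilon\|P\|+O(1)$ atoms.
\end{corollary}

\begin{proof}
Fix a large $L$. While a rule has length at least $2L$, replace a set $D$
of $L$ body literals or of $L$ head atoms by a new atom $z$. In the first
case add $z\IF D$. In the second add $D\IF z$, and $z\IF a$ for $a\in D$.

The atom $z$ is never negated, so the reduct depends only on the values
of the old atoms. Every model of the new reduct restricts to a model of
the old one. Every model of the old reduct has a least extension to a
model of the new one, which gives $z$ the value of $D$, and this extension
is monotone in the model. So minimal models, and hence partial stable
models, correspond one-to-one. At most $\|P\|/(L-1)$ steps are needed,
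and the size stays linear. Now apply Theorem~\ref{th:block} with a large
constant $b$, using $n\le\|P\|$.
\end{proof}

\subsection{LOWER BOUNDS}

No constant below $\log_23$ works for all bounded rule lengths, even
without modularity.

\begin{proposition}
If $b$ divides $n$, some program with $n$ atoms and rules of length $b+1$
has at least $3^n/(2b+1)^{n/b}$ partial stable models. A program with as
many stable models has at least $n(\log_23-\frac1b\log_2(2b+1))$ atoms.
\end{proposition}

\begin{proof}
Over $b$ atoms, let $P$ have all rules $A\IF\naf C$ with $|A|+|C|=b+1$.
Then $X\models P^Y$ if and only if $|X|+|Y|\ge b$. By
Lemma~\ref{le:char}, every $(T,U)$ with $|T|+|U|=b$ is a partial stable
model. Their number is the central, and largest, coefficient of
$(1+t+t^2)^b$, which is at least $3^b/(2b+1)$. Take $n/b$ disjoint copies
of $P$. A program with $m$ atoms has at most $2^m$ stable models.
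\end{proof}

The next theorem shows that the exponential dependence on rule length in
Theorem~\ref{th:block} is unavoidable. It allows disjunctive target
programs, and it assumes neither that the translation is one-to-one nor
that $\tau_0$ is small.

\begin{theorem}
\label{th:modlower}
Let $2\le\ell\le n$, and let $\tau$ be a modular translation, with $m$
atoms, of the normal rules over $H$ of length at most $\ell$. Then
$m\ge n\log_23$. Moreover, for every $\delta\in(0,1)$ there are $c>0$ and
$n_0$, depending only on $\delta$, such that if $n\ge n_0$ and
$m\le(2-\delta)n$, then some $\tau(r)$ has at least $2^{c\ell}$ rules.
\end{theorem}

\begin{proof}
\textbf{I. Codewords.}
For a partial interpretation $M=(T,U)$, let $\mathcal R_M$ consist of the
normal rules of length at most $\ell$ that $M$ satisfies. It contains
$a\IF$ for $a\in T$ and $a\IF\naf a$ for $a\in U$. By
Lemma~\ref{le:char}, $M$ is a partial stable model of $\mathcal R_M$.
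Choose a stable model $N_M$ of $\tau(\mathcal R_M)$ with $\dec(N_M)=M$.
For every normal rule $r$ of length at most $\ell$ we have
\begin{equation}
M\text{ satisfies }r\iff N_M\models\tau(r).
\label{eq:transfer}
\end{equation}
The forward direction is clear. If $N_M\models\tau(r)$, then $N_M$ remains
stable when $\tau(r)$ is added. So $M$ is a partial stable model of
$\mathcal R_M\cup\{r\}$ and satisfies $r$. The $3^n$ sets $N_M$ are
distinct, which gives $m\ge n\log_23$.

\textbf{II. Subcubes.}
Fix $z\in H$, and let $\Lambda$ be the set of the $2n-2$ literals over the
other atoms. Call $F\subseteq\Lambda$ \emph{consistent} if it has no
complementary pair. Such an $F$ is the set of false literals of $\Lambda$
in a unique $M$ with $z$ false, and we write $N_F$ for $N_M$. This $M$
violates a rule $z\IF D$, where $D\subseteq\Lambda$, exactly when
$D\cap F=\emptyset$.

Suppose that every $\tau(r)$ has at most $\sigma$ rules. The
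interpretations that violate one rule form a subcube of $\{0,1\}^m$,
possibly empty. Split any $D\subseteq\Lambda$ into
$t=\lceil(2n-2)/(\ell-1)\rceil\le5n/\ell$ parts of at most $\ell-1$
literals. Apply (\ref{eq:transfer}) to the rule for each part, and
intersect the resulting unions of subcubes. This gives a family
$\mathcal C_D$ of at most $\sigma^t$ subcubes such that, for all consistent
$F$,
\begin{equation}
D\cap F=\emptyset\iff N_F\in\Gamma\text{ for some }\Gamma\in\mathcal C_D.
\label{eq:cover}
\end{equation}
For a subcube $\Gamma$, let $\lambda(\Gamma)$ be the set of literals of
$\Lambda$ that belong to no $F$ with $N_F\in\Gamma$. By (\ref{eq:cover}),
$D\subseteq\lambda(\Gamma)$ whenever $\Gamma\in\mathcal C_D$.

\textbf{III. A subcube nearly determines $D$.}
Put $p=\delta/32$ and $\theta=\ln(4\sigma^t)/p$. Choose
$D\subseteq\Lambda$ uniformly. Independently choose a consistent set $E$,
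which for each $a\neq z$ independently contains $a$ with probability $p$,
$\naf a$ with probability $p$, and neither otherwise. Put $F=E\setminus D$.

If $N_F\in\Gamma$, then $E$ avoids $\lambda(\Gamma)\setminus D$. For fixed
$D$ and $\Gamma$ this has probability at most
$(1-p)^{|\lambda(\Gamma)\setminus D|}$, because $1-2p\le(1-p)^2$. Hence the
probability that $N_F$ lies in some $\Gamma\in\mathcal C_D$ with
$|\lambda(\Gamma)\setminus D|>\theta$ is at most
$\sigma^te^{-p\theta}=1/4$. By Markov's inequality, $|E|>\delta n/4$ also has
probability at most $1/4$. By (\ref{eq:cover}), $N_F$ always lies in some
member of $\mathcal C_D$. We can therefore fix $E$ with $|E|\le\delta n/4$
so that at least half of all sets $D$ have a $\Gamma\in\mathcal C_D$ with
$N_F\in\Gamma$ and $|\lambda(\Gamma)\setminus D|\le\theta$.

\textbf{IV. Counting.}
Each such $D$ is determined by the set $F\subseteq E$, the subcube
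$\Gamma$, and the set $\lambda(\Gamma)\setminus D$. Exactly $2^m$ subcubes
contain the point $N_F$. Thus
\[
2^{2n-3}\le2^{\delta n/4}\cdot2^m\cdot\sum_{i\le\theta}\binom{2n}{i}.
\]
By the entropy bound on binomial sums, there is an $\eta>0$, depending
only on $\delta$, with $\sum_{i\le\eta n}\binom{2n}{i}\le2^{\delta n/2}$ for
all $n$. If $m\le(2-\delta)n$ and $n>12/\delta$, the displayed inequality
forces $\theta>\eta n$. So $t\ln\sigma>p\eta n-\ln4\ge p\eta n/2$ for large
$n$. With $t\le5n/\ell$ we obtain $\ln\sigma\ge p\eta\ell/10$.
\end{proof}

Say that a sequence of modular translations has \emph{polynomial size}
if $\|\tau_0\|$ and all $\|\tau(r)\|$ are bounded by one polynomial in $n$.
Theorems~\ref{th:block} and~\ref{th:modlower} locate the rule length at
which doubling the atoms becomes necessary.

\begin{corollary}
\label{co:threshold}
Let $2\le\ell(n)\le n$, and consider modular translations of polynomial
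size of all rules of length at most $\ell(n)$.
\begin{enumerate}
\item[(i)] If $\ell(n)=O(\log n)$, then $(\log_23+\varepsilon)n$ atoms suffice
for every fixed $\varepsilon>0$ and all large $n$, and $n\log_23$ atoms are
necessary.
\item[(ii)] If $\ell(n)=\omega(\log n)$, then $(2-o(1))n$ atoms are necessary,
and $2n$ suffice.
\end{enumerate}
\end{corollary}

\section{CONCLUSIONS}
\label{se:concl}

The minimality of a partial model can be tested with one copy of a
program. For finite ground programs with a given tree decomposition, this
leads to linear one-to-one translations that increase treewidth by a
constant, or by $O(k/\log k)$ if no disjunction may be added. It also
leads to modular translations of polynomial size whose number of atoms
approaches the counting bound $n\log_23$ for rules of length
$O(\log n)$. For rules of length $\omega(\log n)$, such translations
cannot save a constant fraction of the $2n$ atoms of $\Tr$. The results
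are asymptotic. We have not optimized the constants or evaluated the
translations with solvers.

Two questions remain open. Can normal programs be unfolded into normal
programs of treewidth $k+O(1)$? And can a non-modular translation of
polynomial size use $(2-\delta)n$ atoms, for some fixed $\delta>0$, when the
number and the length of the rules are unrestricted?

\end{document}
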